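# Absorbing random-walk centrality to within 1+ε: Structure and approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absorbing random-walk centrality problem asks for $k$ nodes that minimize the expected time until a random walk, started from given query nodes, meets one of them. The standard guarantee concerns a surrogate, the gain over the best single node, and stops at $1-1/e$. We approximate the expected time itself. Take any irreducible Markov chain, reversible or not, whose starting distribution is within a factor $\beta$ of stationary. A deterministic algorithm finds $k$ nodes within a factor $1+\varepsilon$ of optimal, in time $2^{\mathrm{poly}(k\beta/\varepsilon)}$ times a fixed polynomial in the input size. The shortest-path counterpart, $k$-median, has no such scheme under Gap-ETH.

For arbitrary queries on weighted digraphs, we show that the mean cannot be approximated in fixed-parameter time unless FPT = W[1], while every quantile of the absorption time can. Both algorithms rest on a structure theorem: the $k\times k$ principal submatrices of a suitably scaled fundamental matrix can be listed, up to a small entrywise error, in fixed-parameter time.

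## I. Introduction

Choosing a few nodes that are close to the rest of a network is a basic task in graph mining. When closeness is measured by shortest paths, this is the $k$-median problem. Mavroforakis, Mathioudakis and Gionis [1] measure it by a random walk that starts at a query node, may restart, and stops at the first chosen node it meets. Their problem, $k$-ARW-Centrality, asks for the $k$ nodes that minimize the expected length of this walk.

They show that the problem is NP-hard and analyze a greedy algorithm. Its guarantee applies to the *gain* over the best single node, which says little about the length. Suppose that the best single node absorbs the walk in $10^6$ expected steps and the best ten nodes in $100$. A set that attains a $1-1/e$ fraction of the optimal gain may still need more than $3\cdot10^5$ steps.

In the motivating application, $k$ is the number of search results shown to a user, so it is small while the graph is large. We therefore ask whether the length can be approximated to any accuracy in time $g(k,\varepsilon)\,n^{O(1)}$, with an absolute constant in the exponent. The two closest problems suggest that it cannot. Under Gap-ETH, such algorithms cannot beat $1+2/e$ for $k$-median, or $1-1/e$ for maximum coverage [2], [3].

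We show that random walks behave differently.

- **Expected length (Theorem 3).** There is a $(1+\varepsilon)$-approximation scheme whenever the start is within a constant factor of stationary. The graph may be directed and weighted, the restart probability may be zero, and the budget $k$ is not exceeded.
- **Arbitrary queries (Theorem 4).** If some $k$ nodes absorb the walk within $t$ steps with probability $p$, we find $k$ nodes that do so within $(1+\varepsilon)t$ steps with probability at least $p-\varepsilon$. We also raise the guarantee for the gain to $1-1/k-\varepsilon$.
- **Limits (Theorem 1).** Under standard assumptions, the time in Theorem 3 cannot be polynomial in $k$ or in $1/\varepsilon$, and the condition on the start cannot be dropped.

The main idea is that the walk forgets its past whenever it visits a node. We choose polylogarithmically many nodes so that most interaction between the others passes through them. The remaining interaction is sparse enough for divide and conquer (Theorem 2), even when the graph has no small separators.

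Section II discusses earlier work, Section III defines the problem, and Section IV collects facts on absorbing walks. Section V proves the structural properties and Section VI gives the algorithms. Section VII concludes, and two proofs are deferred to the Appendix.

## II. Related work

Algorithms for choosing absorbing nodes have mostly relied on supermodularity [1], [4], [5]. Xia et al. [4] study the stationary start on undirected graphs and obtain a greedy guarantee of $1-\frac{k}{k-1}\cdot\frac1e-\varepsilon$ for the gain in nearly linear time. Li et al. [6] use the greedy method for walks with a deadline. Direct guarantees for related hitting-time and resistance objectives have been obtained by exceeding the budget [7], [8]. We know of no published approximation scheme for the absorption time on general graphs.

Parameterized schemes for coverage are known for set systems of (*i*) bounded VC-dimension [9], [10] and (*ii*) bounded frequency [11]. The trajectories of a long walk have neither property, and a scheme for the covered mass does not approximate the cost that remains. Mahalanabis and Štefankovič [12] give a scheme for a related variance objective on graphs of bounded treewidth. Like them, we keep one partial solution for each rounded behavior on a separator, but we assume nothing about the graph.

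We borrow several tools. Capacities are classical [13], and diagonal scaling to a doubly dominant matrix is used for directed Laplacians [14]. Proposition 3 uses Maurey's sampling argument [15]. Proposition 6 combines region growing [16] with Seymour's doubly logarithmic refinement [17]. Splitting a tuple at an empty distance layer is familiar from locality arguments in logic [18].

## III. Problem definition

Let $G$ be a graph on a set $V$ of $n$ nodes, possibly directed and weighted, with transition matrix $P_0$. We are given a distribution $s$ on the query nodes $Q\subseteq V$ and a restart probability $\alpha\in[0,1]$. The walk starts from $s$ and moves according to
$$P=(1-\alpha)P_0+\alpha\mathbf 1s^{T}.$$
Let $T_C\ge0$ be its first time in $C$, and let $\mathrm{ac}(C)=\mathbb E_s[T_C]$.

**Problem 1** ($k$-ARW-Centrality [1]). *Given also candidates $D\subseteq V$ and an integer $k$, find a nonempty $C\subseteq D$ with $|C|\le k$ that minimizes $\mathrm{ac}(C)$.*

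We call such sets *feasible* and write $\mathrm{OPT}$ for the minimum. The gain of $C$ is $\mathrm{acg}(C)=m_Q-\mathrm{ac}(C)$, where $m_Q=\min_{v\in D}\mathrm{ac}(\{v\})$.

An instance is *$\beta$-balanced* if $P$ is irreducible and its stationary distribution $\pi$ satisfies $\pi/\beta\le s\le\beta\pi$. Two examples hold for every $\alpha$.

- If $P_0$ is irreducible and $s$ is its stationary distribution, then $\beta=1$. This includes the problem of [4].
- If $G$ is connected and undirected and $s$ is uniform on $V$, we may take $\beta=d_{\max}/d_{\min}$. Indeed, a step of $P_0$ preserves upper and lower bounds on the ratio of probability to degree.

Inputs are rational and $0<\varepsilon<1$. We count arithmetic operations. The numbers that arise have polynomial bit length, so bit complexity is larger by a fixed polynomial factor.

## IV. Absorbing random walks

Call a nonsingular matrix $A$ *dominant* if its off-diagonal entries are nonpositive and $A\mathbf 1\ge0$. Call it *doubly dominant* if $A^T$ is dominant too.

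A dominant matrix can be written $A=c(I-R)$, with $c>0$ and $R$ substochastic of spectral radius below one. The *walk of $A$* moves according to $R$ and eventually dies. Its fundamental matrix is $F=A^{-1}=c^{-1}\sum_{\ell\ge0}R^\ell$.

For $Z\subseteq V$, let $F_Z$ be the inverse of $A$ restricted to $V\setminus Z$, padded with zeros. Let $H_Z(x,z)$ be the probability that the walk from $x$ first enters $Z$ at $z$. Splitting walks at that moment gives
$$F=F_Z+H_ZF. \tag{1}$$
For a single node $v$, this gives
$$F(x,v)=H_{\{v\}}(x,v)F(v,v),\qquad F_{\{v\}}(x,y)=F(x,y)-\frac{F(x,v)F(v,y)}{F(v,v)}. \tag{2}$$

Now let $A$ be doubly dominant. Every statement then also holds for the transpose, and for $F_Z$ on $V\setminus Z$. In particular,
$$0\le F(x,y)\le\min\{F(x,x),F(y,y)\}. \tag{3}$$

Let $h_S=H_S\mathbf 1$ be the vector of probabilities of hitting $S$. The vector $e_S=Ah_S$ is nonnegative and supported on $S$. Moreover $Fe_S\le\mathbf 1$, with equality on $S$. Define $e_S^*$ in the same way from $A^T$. The *capacity* of $S$ is
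$$\mathrm{cap}(S)=\mathbf 1^Te_S=e_S^{*T}Fe_S=\mathbf 1^Te_S^*.$$
It equals $(A^T\mathbf 1)^Th_S$, a nonnegative combination of hitting probabilities. It is therefore monotone, submodular and subadditive. Also, $\mathrm{cap}(\{v\})=1/F(v,v)$.

**Proposition 1** (Savings are capacities). *Let $F$ be the inverse of a dominant matrix $A$, and let $a,b\ge0$ be vectors. After deleting nodes that do not affect it, the function $\mathrm{sav}(C)=a^T(F-F_C)b$ is the capacity function of a doubly dominant matrix, computable in $O(n^3)$ operations.*

*Proof.* Delete the nodes that lie on no walk from the support of $a$ to that of $b$. The diagonal matrices $X=\mathrm{diag}(F^Ta)$ and $Y=\mathrm{diag}(Fb)$ then have positive diagonals. Put $\hat A=XAY$, so that $\hat A\mathbf 1=Xb\ge0$ and $\hat A^T\mathbf 1=Ya\ge0$. Since $\hat F_C=Y^{-1}F_CX^{-1}$, equation (1) gives
$$\mathrm{sav}(C)=\mathbf 1^T\hat A(\hat F-\hat F_C)\hat A\mathbf 1=\mathbf 1^T\hat A\hat H_C\mathbf 1=\mathrm{cap}(C).\qquad\blacksquare$$

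**Proposition 2.** *If $A$ is doubly dominant and $\mu\ge0$, then $(F\mu)(v)^2\le2F(v,v)\,\mu^TF\mu$ for every $v$.*

*Proof.* Let $u=F\mu$, and let $u^2$ be its entrywise square. From $u_x^2-u_y^2\le2u_x(u_x-u_y)$ and $A\mathbf 1\ge0$ we get $(Au^2)_x\le2u_x(Au)_x=2u_x\mu_x$. Multiply by $F(v,x)$, sum over $x$, and use (3). $\blacksquare$

## V. Problem characterization

In this section $F$ is the inverse of an $n\times n$ doubly dominant matrix, with $n\ge4$. We consider only nodes with $F(v,v)\le1$. By (3), all entries between such nodes lie in $[0,1]$. Fix $\delta\in(0,1)$ and put
$$\lambda=\lceil n^{1/(8k)}\rceil,\qquad J=\lceil\log_2\log_2n\rceil,\qquad r=k(8k+J),\qquad \tau=\tfrac14(\delta/3)^{r+1}.$$

We compare small sets by their entries among themselves and to a reference set $N$. Given a bijection $x\mapsto x'$ from $X$ to $X'$, take the largest of
$$|F(x,y)-F(x',y')|,\qquad|F(x,z)-F(x',z)|,\qquad|F(z,x)-F(z,x')|$$
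over $x,y\in X$ and $z\in N$. Let $d_N(X,X')$ be the minimum of this quantity over all bijections. It satisfies the triangle inequality.

**Proposition 3** (Few types). *Let $|N|\le q$, where $q\ge2$, and let $j\le k$. A family of $j$-sets with pairwise $d_N$-distances greater than $\delta$ has at most $\exp(O(k^2\delta^{-2}\log^2q))$ members.*

*Proof.* By (1), the vector $(F(x,z))_{z\in N}$ is a convex combination of the zero vector and the vectors $(F(y,z))_{z\in N}$ with $y\in N$. Draw $\ell=\lceil2\delta^{-2}\ln(4q)\rceil$ independent samples from this combination. By Hoeffding's inequality, with positive probability their average is within $\delta/2$ of the vector in every coordinate.

Label $x$ with one such sequence of samples, and with a second one for the transpose. Label an ordered $j$-set with the labels of its nodes and its internal entries rounded down to multiples of $\delta$. Sets with equal labels are within distance $\delta$. There are at most $(q+1)^{2\ell k}(1+1/\delta)^{k^2}$ labels. $\blacksquare$

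For $Z\subseteq W$, the *interaction graph* $\Gamma(W,Z)$ is the undirected graph on $W$ that joins distinct $u,v$ when $F_Z(u,v)>\delta$ or $F_Z(v,u)>\delta$. Parts of a solution that do not interact can be replaced independently.

**Proposition 4** (Exchange). *Let $W_1,W_2\subseteq W$ be disjoint, with no edge of $\Gamma(W,Z)$ between them. Let $X,X'\subseteq W_1$ and $Y,Y'\subseteq W_2$, with $|X|=|X'|$ and $|Y|=|Y'|$. Then*
$$d_N(X\cup Y,X'\cup Y')\le d_{N\cup Z}(X,X')+d_{N\cup Z}(Y,Y')+2\delta.$$

*Proof.* Combine the two optimal bijections. Only entries between $x\in X$ and $y\in Y$ need checking. By (1),
$$F(x,y)=F_Z(x,y)+\sum_{z\in Z}H_Z(x,z)F(z,y).$$
The first term lies in $[0,\delta]$, and the weights $H_Z(x,z)$ sum to at most one. The same holds with $y'$ in place of $y$. Hence $|F(x,y)-F(x,y')|\le\delta+d_{N\cup Z}(Y,Y')$. The transposed identity gives $|F(x,y')-F(x',y')|\le\delta+d_{N\cup Z}(X,X')$. The entries $F(y,x)$ are treated in the same way. $\blacksquare$

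The next property is the central one. A small set $Z$ prevents even long chains of interactions from reaching most of $W$.

**Proposition 5** (Small balls). *Let $|W|=m\ge2$. In $O(\tau^{-2}m^2)$ operations we can find $Z\subseteq W$ with $|Z|\le\tau^{-2}$ such that every ball of radius $r$ in $\Gamma(W,Z)$ has at most $m/2$ nodes.*

*Proof.* All row and column sums are taken over $W$. Start with $Z=\emptyset$. While some $z\in W$ has both its row sum and its column sum in $F_Z$ at least $\tau m$, add it to $Z$ and update $F_Z$ by (2). Since $F_Z(z,z)\le1$, each step lowers $\sum_{u,v\in W}F_Z(u,v)$ by at least $\tau^2m^2$. This sum lies in $[0,m^2]$, so there are at most $\tau^{-2}$ steps.

From now on, capacities and hitting probabilities refer to the final $F_Z$. Let $S\subseteq W\setminus Z$.

*Capacity bounds size.* Let $S_1$ consist of the nodes of $S$ with column sum below $\tau m$. Then
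$$|S_1|=\sum_{u\in S_1}(F_Ze_{S_1})(u)\le\tau m\,\mathrm{cap}(S_1).$$
The other nodes of $S$ have row sum below $\tau m$, and the transposed argument applies to them. Thus $|S|\le2\tau m\,\mathrm{cap}(S)$.

*Capacity grows slowly.* Let $S'$ consist of the nodes $v\in W$ with $F_Z(v,u)>\delta$ for some $u\in S$. By (2), $h_S(v)>\delta$ on $S'$. Therefore
$$\delta\,\mathrm{cap}(S')\le e_{S'}^{*T}F_Ze_S\le\mathrm{cap}(S).$$
The same bound holds for the transpose. So adding to $S$ all its neighbors multiplies its capacity by at most $1+2/\delta\le3/\delta$.

A ball around an isolated node has size $1\le m/2$. Any other node $v$ has $F_Z(v,v)>\delta$ by (3), and hence capacity below $1/\delta$. Its ball of radius $r$ has capacity at most $(3/\delta)^{r+1}$, and so at most $2\tau m(3/\delta)^{r+1}=m/2$ nodes. $\blacksquare$

Write $S^+$ for the set of nodes within distance $k$ of $S$ in the interaction graph.

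**Proposition 6** (A set with a small neighborhood). *In the graph of Proposition 5 we can find, in $O(km^2)$ operations, a set $S$ whose density $\sigma=|S|/m$ satisfies*
$$\frac1{2\lambda^2}\le\sigma\le\frac12,\qquad|S^+|\le\sqrt\sigma\,m.$$

*Proof.* Start with $S=\emptyset$ and maintain $|S^+|\le\lambda|S|$. While $|S^+|<m/(2\lambda)$, pick $v\notin S^+$ and put $U_0=\{v\}$ and $U_{i+1}=U_i^+\setminus S^+$. Since $\lambda^{8k}\ge n$, there is a first $i<8k$ with $|U_{i+1}|\le\lambda|U_i|$. Add $U_i$ to $S$. This increases $|S|$ by $|U_i|$ and $|S^+|$ by $|U_{i+1}|$, so the invariant is preserved.

Suppose the loop ends with $|S^+|\le m/\lambda$. Then $|S^+|^2\le\lambda|S|\cdot m/\lambda=\sigma m^2$, and $1/(2\lambda^2)\le\sigma\le1/\lambda\le1/2$, as required.

Otherwise the last set $U_{i+1}$ has more than $m/(2\lambda)$ nodes, all within distance $8k^2$ of $v$. Apply the operation $(\cdot)^+$ to it $J$ times, obtaining sets of densities $\sigma_0\le\dots\le\sigma_J$. All of them lie in a ball of radius $r$, so $\sigma_J\le1/2$. If $\sigma_{j+1}>\sqrt{\sigma_j}$ for every $j<J$, then $\sigma_J>n^{-2^{-J}}\ge1/2$, a contradiction. So one of these sets has the required properties.

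For the running time, maintain the distances to $S\cup U_i$, capped at $k+1$. This set only grows, so each distance drops at most $k+1$ times, at cost $O(m)$ each. The last case needs one more breadth-first search. $\blacksquare$

Finally, we record what no algorithm can achieve. The proof is in the Appendix.

**Theorem 1.**

*(a) Unless P = NP, Problem 1 has no polynomial-time approximation scheme, even on 1-balanced instances.*

*(b) Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation in time $g(k)\,\mathrm{poly}(n/\varepsilon)$, even on unweighted 1-balanced instances.*

*(c) Unless FPT = W[1], it has no $2^n$-approximation in time $g(k)$ times a polynomial in the input size, even on strongly connected weighted digraphs with $|Q|=1$ and $\alpha=0$.*

## VI. Algorithms

### A. Listing all patterns

**Theorem 2.** *Let $F$ be the inverse of an $n\times n$ doubly dominant matrix. Let $W$ and $N$ be sets of nodes with $F(v,v)\le1$, where $|N|\le k$, and let $0<\xi<1$. Given $F$, a deterministic algorithm uses $2^{\mathrm{poly}(k/\xi)}n^{5/2}$ operations to produce a list of $k$-subsets of $W$ such that every $k$-subset of $W$ is within $d_N$-distance $\xi$ of a listed set.*

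We set $\delta=\xi/(4k)$ and call Represent$(W,k,N)$.

> **Algorithm 1**
>
> **Represent**$(W,j,N)$: Run Collect$(W,j,N)$. Keep an emitted set if its $d_N$-distance from every set kept so far exceeds $\delta$. Return the kept sets.
>
> **Collect**$(W,j,N)$:
> 1. If $j=1$ or $|W|\le j$, emit all $j$-subsets of $W$ and return.
> 2. Compute $Z$ and $S$ by Propositions 5 and 6. Let $S_i$ be the set of nodes within distance $i$ of $S$ in $\Gamma(W,Z)$.
> 3. Run Collect$(S_k,j,N)$ and Collect$(W\setminus S,j,N)$.
> 4. For $0\le i<k$ and $1\le p<j$, compute Represent$(S_i,p,N\cup Z)$ and Represent$(W\setminus S_{i+1},j-p,N\cup Z)$. Emit every union of a set from the first list with a set from the second.

Emitted sets go directly to the nearest enclosing call of Represent. Thus step 3 adds no error and does not enlarge $N$, however deep it recurses.

*Proof of Theorem 2.* **Accuracy.** We claim that for every $j$-set $O\subseteq W$, Collect emits a set within distance $(4j-4)\delta$ of $O$. Represent then returns one within $(4j-3)\delta\le\xi$.

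Use induction on $j$ and then on $|W|$. Step 1 is exact. Both sets in step 3 are smaller than $W$, so we are done if one of them contains $O$.

Otherwise $O$ has a node in $S_0$ and a node outside $S_k$. It must then miss one of the $k$ layers $S_{i+1}\setminus S_i$ with $0\le i<k$. For this $i$, it splits into nonempty parts in $S_i$ and $W\setminus S_{i+1}$, of sizes $p$ and $j-p$. No edge joins these two regions. By induction and Proposition 4, step 4 emits a set within distance
$$(4p-3)\delta+(4(j-p)-3)\delta+2\delta=(4j-4)\delta.$$

**Running time.** The reference set grows only when $j$ drops, so its size never exceeds $q=k+k\tau^{-2}$. Here $\log q\le\mathrm{poly}(k/\delta)\,J$. By Proposition 3, every list has size at most $\exp(\mathrm{poly}(k/\delta)J^2)$.

Charge to each call of Collect its own work and the cost of testing the sets that it emits in steps 1 and 4. For $|W|=m$ this charge is at most $\kappa m^2$, where $\kappa=\exp(\mathrm{poly}(k/\delta)J^2)$.

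We show by induction that the total cost of the call is at most $c_jm^2$, where $c_j=\kappa(12k^2\lambda^2)^{j-1}$. By Proposition 6, step 3 costs at most
$$c_j\big(\sigma+(1-\sigma)^2\big)m^2\le c_j\Big(1-\frac{\sigma}{2}\Big)m^2\le c_j\Big(1-\frac1{4\lambda^2}\Big)m^2.$$
Everything else costs at most $(2k^2c_{j-1}+\kappa)m^2\le c_jm^2/(4\lambda^2)$. This proves the bound.

Finally, $\lambda^{2k}\le4^kn^{1/4}$. Since $J^2=O(\sqrt{\ln n})$ and $a\sqrt{\ln n}\le a^2+\frac14\ln n$ for every $a$, we also have $\kappa\le2^{\mathrm{poly}(k/\delta)}n^{1/4}$. $\blacksquare$

**Proposition 7** (Maximizing savings). *For any function $\mathrm{sav}$ as in Proposition 1, we can find a feasible set with at least $1-\varepsilon$ times the maximum saving in $O(n^3)+2^{\mathrm{poly}(k/\varepsilon)}$ operations.*

*Proof.* By Proposition 1 it suffices to maximize a capacity. Let $O$ be optimal, and let $w$ be the largest capacity of a single candidate. We may assume $w>0$. Let $W$ consist of the candidates of capacity at least $\varepsilon w/(2k)$. By subadditivity, $O'=O\cap W$ has capacity at least $(1-\varepsilon/2)\,\mathrm{cap}(O)$.

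On $W$ the diagonal of $F$ is at most $2k/(\varepsilon w)$. Divide $F$ by this number and apply Theorem 2 with $N=\emptyset$ and $\xi=\varepsilon^2/(4k^2)$, for every size up to $k$. For some listed $C$, suitably ordered, the unscaled principal submatrices $F[C]$ and $F[O']$ differ entrywise by at most $\varepsilon/(2kw)$. Since $\mathrm{cap}(C)\le kw$,
$$\mathrm{cap}(O')-\mathrm{cap}(C)=e_C^{*T}\big(F[C]-F[O']\big)e_{O'}\le\frac{\varepsilon}{2kw}\,\mathrm{cap}(C)\,\mathrm{cap}(O')\le\frac\varepsilon2\,\mathrm{cap}(O').$$
Return the listed set of largest capacity $\mathbf 1^TF[C]^{-1}\mathbf 1$. The time bound follows from $an^{5/2}\le n^3+a^6$. $\blacksquare$

### B. Minimizing the expected length

**Theorem 3.** *On $\beta$-balanced instances, a deterministic algorithm finds a feasible $C$ with*
$$\mathrm{ac}(C)\le(1+\varepsilon)\,\mathrm{OPT}$$
*in time $2^{\mathrm{poly}(k\beta/\varepsilon)}$ times a fixed polynomial in the input size.*

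Proposition 7 does not give this directly, because its error is proportional to the total saving, which can be far larger than $\mathrm{OPT}$. Stopping the walk at a deadline does not help either, since rare long walks may determine the mean.

Instead we take a known solution $B$ and make its nodes weakly absorbing. This bounds the total saving. We also put extra weight on $B$, which prevents a new solution from relying on the added absorption.

**Notation.** Let $L=\mathrm{diag}(\pi)(I-P)$. Its rows and columns sum to zero. For nonempty $C$, its restriction to $V\setminus C$ is doubly dominant, and $F_C$ denotes the padded inverse. Then $(F_C\pi)(v)=\mathbb E_v[T_C]$, so $\mathrm{ac}(C)=s^TF_C\pi$. Put $f(C)=\pi^TF_C\pi=\mathbb E_\pi[T_C]$.

Fix a feasible set $B$ and a number $\Phi>0$ with $f(B)\le\Phi$. Let $\nu$ be the distribution of the first node of $B$ visited by a walk started from $\pi$.

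**Proposition 8.** *If $f(O)\le\Phi$, then $\nu_b\sqrt{F_O(b,b)}\le4\sqrt\Phi$ for every $b\in B$.*

*Proof.* We may assume $b\notin O$. Consider the stationary walk indexed by all integers. At any given time, the probability that it is at $b$ and that its next visit to $O\cup\{b\}$ is in $O$ equals $1/F_O(b,b)$. The same holds with the previous visit in place of the next, because time reversal transposes $L$.

If both $b$ and $O$ are visited during $[0,t]$, then one of $2\lfloor t\rfloor$ such events occurs. By Markov's inequality,
$$\nu_b\le\Pr\nolimits_\pi[T_B>t]+\Pr\nolimits_\pi[T_O>t]+\frac{2t}{F_O(b,b)}\le\frac{2\Phi}t+\frac{2t}{F_O(b,b)}.$$
Take $t=\sqrt{\Phi F_O(b,b)}$. $\blacksquare$

**Proposition 9** (Improvement step). *Suppose that $s\le\beta\pi$. In $O(n^3)+2^{\mathrm{poly}(k\beta/\varepsilon)}$ operations we can find a feasible $C$ such that $\mathrm{ac}(C)\le\mathrm{ac}(O)+\varepsilon\Phi$ for every feasible $O$ with $f(O)\le\Phi$.*

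*Proof.* Put
$$\theta=\frac\varepsilon{100\beta k},\qquad\eta=\frac{\varepsilon\theta^2}{16\beta^2},\qquad K_b=\frac{\eta\nu_b^2}\Phi .$$
Let $K$ be the diagonal matrix with entries $K_b$ on $B$ and zero elsewhere. By irreducibility, $L+K$ is doubly dominant. Let $F'$ be its inverse, and define
$$\psi(C)=(s+\theta\nu)^TF'_C(\pi+\theta\nu).$$
We obtain $C$ by applying Proposition 7 to the saving $\psi(\emptyset)-\psi(C)$, with accuracy $\varepsilon'=\varepsilon\eta/(50\beta k^2)$.

For $M\in\{F_O,F'\}$, write $E_M=\pi^TM\pi$ and $\omega_M=\sum_b\nu_b\sqrt{M(b,b)}$. By Proposition 2 and its transpose, $\nu^TM\pi$ and $\pi^TM\nu$ are at most $\omega_M\sqrt{2E_M}$. By (3), $\nu^TM\nu\le\omega_M^2$. Hence
$$(s+\theta\nu)^TM(\pi+\theta\nu)\le s^TM\pi+2\beta\theta\,\omega_M\sqrt{2E_M}+\theta^2\omega_M^2. \tag{4}$$

*The surrogate is small at $O$.* For $M=F_O$ we have $E_M\le\Phi$, and $\omega_M\le4k\sqrt\Phi$ by Proposition 8. Since $F'_O\le F_O$, inequality (4) gives
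$$\psi(O)\le\mathrm{ac}(O)+28\beta k\theta\Phi=\mathrm{ac}(O)+0.28\,\varepsilon\Phi.$$

*The total saving is bounded.* Let $M=F'$. From $F'K\mathbf 1=F'(L+K)\mathbf 1=\mathbf 1$ we get $F'(b,b)\le1/K_b$, and so $\omega_M\le k\sqrt{\Phi/\eta}$. The rows of $L+K$ outside $B$ are those of $L$. Equation (1) with $Z=B$ therefore gives
$$E_M=f(B)+\nu^TF'\pi\le\Phi+\omega_M\sqrt{2E_M}\le\Phi+\omega_M^2+E_M/2.$$
Thus $E_M\le4k^2\Phi/\eta$. Using $s^TM\pi\le\beta E_M$ in (4), we get $\psi(\emptyset)\le11\beta k^2\Phi/\eta$. It follows that
$$\psi(C)\le\psi(O)+\varepsilon'\psi(\emptyset)\le\mathrm{ac}(O)+\varepsilon\Phi/2\le2\beta\Phi. \tag{5}$$

*The set $C$ does not rely on the added absorption.* Let $\rho=\sum_bK_bF'_C(b,b)$. All terms of $\psi(C)$ are nonnegative, so $\theta^2\sum_b\nu_b^2F'_C(b,b)\le\psi(C)$. By (5),
$$\rho\le\frac{2\beta\eta}{\theta^2}=\frac{\varepsilon}{8\beta}.$$
The resolvent identity $F_C=F'_C+F'_CKF_C$ gives
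$$\mathrm{ac}(C)\le\psi(C)+\sum_{b\in B\setminus C}(s^TF'_C)(b)\,K_b\,\mathbb E_b[T_C].$$
Added absorption only lowers hitting probabilities, so (2) gives $(s^TF'_C)(b)\le\Pr_s[T_b<T_C]\,F'_C(b,b)$. By the strong Markov property, $\Pr_s[T_b<T_C]\,\mathbb E_b[T_C]\le\mathrm{ac}(C)$. The sum is therefore at most $\rho\,\mathrm{ac}(C)$. Since $\mathrm{ac}(C)$ is finite,
$$\mathrm{ac}(C)\le\frac{\psi(C)}{1-\rho}\le\psi(C)+4\beta\rho\Phi\le\mathrm{ac}(O)+\varepsilon\Phi.\qquad\blacksquare$$

*Proof of Theorem 3.* If $k\ge|D|$, return $D$. Otherwise $\mathrm{OPT}>0$. Start with any feasible $B$ and put $\Phi=\beta\,\mathrm{ac}(B)$. Since $\pi\le\beta s$, both $B$ and any optimal set have $f$-value at most $\Phi$. Proposition 9 with accuracy $\varepsilon/(4\beta)$ returns $C$ with
$$\mathrm{ac}(C)\le\mathrm{OPT}+\tfrac\varepsilon4\,\mathrm{ac}(B).$$
If $\mathrm{ac}(C)\le\mathrm{ac}(B)/2$, replace $B$ by $C$ and repeat. Otherwise $\mathrm{ac}(C)\le\mathrm{OPT}+\frac\varepsilon2\mathrm{ac}(C)$, so $\mathrm{ac}(C)\le(1+\varepsilon)\mathrm{OPT}$ and we stop.

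Each repetition halves the objective, whose values are positive rationals of polynomial bit length. The number of rounds is therefore polynomial. $\blacksquare$

### C. Arbitrary queries

By Theorem 1(c), Theorem 3 cannot be extended to all starting distributions. The following guarantees need neither balance nor irreducibility.

**Theorem 4.** *For every instance, each of the following can be achieved by a deterministic algorithm that returns a feasible set $C$.*

*(a) For a given integer $t\ge1$,*
$$\Pr\nolimits_s[T_C\le(1+\varepsilon)t]\ \ge\ \max_{O\text{ feasible}}\Pr\nolimits_s[T_O\le t]-\varepsilon .$$
*The time is $g(k,\varepsilon)$ times a fixed polynomial in $t$ and the input size.*

*(b) If $\alpha>0$, then $\mathrm{ac}(C)\le(1+\varepsilon)\mathrm{OPT}+\varepsilon/\alpha$.*

*(c) If $m_Q<\infty$ and $k\ge2$, then $\mathrm{acg}(C)\ge(1-1/k-\varepsilon)(m_Q-\mathrm{OPT})$.*

*Parts (b) and (c) take $O(n^3)+2^{\mathrm{poly}(k/\varepsilon)}$ operations, independently of $\alpha$.*

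*Proof.* Part (a) is proved in the Appendix.

(b) Let $p(C)$ be the probability of absorption before the first restart. The expected number of steps until absorption or the first restart is $(1-p(C))/\alpha$. A restart renews the walk, so
$$\mathrm{ac}(C)=\frac{1-p(C)}{\alpha\,p(C)},\qquad\text{that is,}\qquad\mathrm{ac}(C)+\frac1\alpha=\frac1{\alpha\,p(C)}. \tag{6}$$
The function $p$ is the saving for $A=I-(1-\alpha)P_0$, $a=s$ and $b=\alpha\mathbf 1$. Apply Proposition 7 with accuracy $\varepsilon/2$.

(c) Let $v$ be the best single candidate, and restrict $I-P$ to the nodes that the walk can visit before $v$. This matrix is dominant. With $a=s$ and $b=\mathbf 1$, its saving is $m_Q-\mathrm{ac}(C\cup\{v\})$. An optimal set saves at least $m_Q-\mathrm{OPT}$. By submodularity, it has a subset of at most $k-1$ nodes that saves at least a $1-1/k$ fraction of this. Apply Proposition 7 with budget $k-1$, and add $v$. $\blacksquare$

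## VII. Conclusions

We have given a fixed-parameter approximation scheme for absorbing random-walk centrality on every irreducible chain with a balanced start. For arbitrary queries we have given a scheme for the quantiles of the absorption time. Both follow from the fact that the small principal submatrices of a scaled fundamental matrix can be listed approximately.

The results are theoretical: the dependence on $k$ and $\varepsilon$ is large, and we report no experiments. One case remains open. The proof of Theorem 1(c) uses exponentially small probabilities, and we do not know whether the mean admits such a scheme for arbitrary queries on unweighted undirected graphs with $\alpha=0$.

## Appendix

### A. Theorem 1

*Proof.* (a) We use the reduction of [1]. Vertex Cover is APX-hard on cubic graphs [19], which we may take to be connected. Let $D=V$, let $s$ be uniform, and let $\alpha=0$. By trying all budgets, we may assume that $k$ is the size of a minimum cover. Then $k\ge n/2$ and $\mathrm{OPT}=1-k/n$.

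A feasible set that leaves $u$ edges uncovered has
$$\mathrm{ac}(C)\ge\Pr[T_C\ge1]+\Pr[T_C\ge2]\ge1-\frac kn+\frac{2u}{3n}.$$
A $(1+\varepsilon)$-approximation thus has $u\le3\varepsilon k$, and it extends to a cover of size at most $(1+3\varepsilon)k$.

(b) Clique is W[1]-hard on regular graphs [20], and hence so is Independent Set. Given a $d$-regular graph with $d\ge1$ and $k<n$, let $D=V$, let $s$ be uniform, and let $1-\alpha=n^{-3}$. A $k$-set $C$ that spans $u$ edges has
$$p(C)=\frac kn+n^{-3}\,\frac{kd-2u}{nd}+\gamma_C,\qquad0\le\gamma_C\le n^{-6}.$$
So $p$ is larger by at least $n^{-5}$ on an independent $k$-set than on any $k$-set that spans an edge. By (6), a $(1+n^{-6})$-approximation, padded to size $k$, is independent whenever an independent $k$-set exists.

(c) The following problem is W[1]-hard with parameter $k$ [21]: given an undirected graph with distinct nodes $a,b$ and an integer $\ell$, can we delete at most $k$ edges so that no $a$–$b$ path of length at most $\ell$ remains? We may assume that the graph is connected and that $\ell$ is less than its number of nodes.

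Subdivide every edge, let $n_0\ge3$ be the resulting number of nodes, and put $\gamma=n_0^{-\ell}2^{-n_0}$. Add a node $z$ and define the walk as follows.

- From $b$, move to $z$ with probability $\gamma^{2\ell+2}$, and otherwise stay.
- From $z$, move to $a$ with probability $4^{-n_0}/2$, and otherwise stay.
- From any other node, move to $z$ with probability $1-\gamma$, and otherwise to a uniform neighbor in the subdivided graph.

Delete the nodes that the walk cannot reach from $a$. Let $Q=\{a\}$, let the candidates be $z$ and the subdivision nodes, and let the budget be $k+1$.

If $z\notin C$, then $\mathrm{ac}(C)\ge4^{n_0}$. If $z\in C$, the expected time spent outside $b$ is at most $2$, and there are two cases. If the chosen edges meet every path of length at most $\ell$, the walk reaches $b$ with probability at most $\gamma^{2\ell+2}$, so $\mathrm{ac}(C)\le3$. Otherwise it reaches $b$ with probability at least $(\gamma/n_0)^{2\ell}$, so $\mathrm{ac}(C)\ge4^{n_0}$.

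Since $n\le n_0+1$, the gap $4^{n_0}/3$ exceeds $2^n$. $\blacksquare$

### B. Theorem 4(a)

The idea is to match many moments of an exponentially discounted absorption time at once.

*Proof.* **Several matrices.** Let $A_1\le\dots\le A_d$ entrywise be doubly dominant, with inverses $F^{(1)},\dots,F^{(d)}$. Redefine $d_N$ to compare all $d$ inverses under a common bijection. For every $Z$,
$$F_Z^{(1)}-F_Z^{(i)}=F_Z^{(1)}(A_i-A_1)F_Z^{(i)}\ge0.$$
So Proposition 4 holds with the interaction graph of $F^{(1)}$. The bound of Proposition 3 is raised to the power $d$, and nothing else in the analysis of Algorithm 1 changes. Thus Theorem 2 holds for the new distance, with $2^{\mathrm{poly}(kd/\xi)}n^{5/2}$ operations.

**Moments.** Add a node $o$ with transition row $s$ and no incoming edges, and delete the nodes it cannot reach. Let $P$ now denote the extended transition matrix. Put $\zeta=1-1/(2t)$, and let $x^T$ be row $o$ of $(I-\zeta P)^{-1}$. Define
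$$A_i=\mathrm{diag}(x)(I-\zeta^iP).$$
These matrices increase with $i$ and have positive row sums. Also $A_1^T\mathbf 1$ is the indicator vector of $o$, so all of them are doubly dominant.

Let $Y_C=\zeta^{1+T_C}$, with $Y_C=0$ if $T_C=\infty$. The walk of $A_i$ from $o$ hits $C$ with probability $\mathbb E[Y_C^i]$. Writing $\mathrm{cap}_i$ for the capacity of $A_i$, we have
$$\mathrm{cap}_1(C)=\mathbb E[Y_C],\qquad\mathrm{cap}_i(C)\le\mathbf 1^TA_i\mathbf 1=\frac{1-\zeta^i}{1-\zeta}\le i.$$

Fix $i$, write $F=F^{(i)}$, and let $a$ be the vector $H_C(o,\cdot)$ on $C$. By (1), $a^TF[C]=F(o,C)$. For any $C'$ matched with $C$ by a bijection,
$$\mathbb E[Y_C^i]-\mathbb E[Y_{C'}^i]=a^T\big(F[C']-F[C]\big)e_{C'}+\big(F(o,C)-F(o,C')\big)e_{C'}.$$
Hence
$$\big|\mathbb E[Y_C^i]-\mathbb E[Y_{C'}^i]\big|\le2i\,d_{\{o\}}(C,C'). \tag{7}$$

**Removing weak candidates.** Since $\zeta^{t+1}\ge1/4$, we have $\Pr[T_v\le t]\le4\,\mathbb E[Y_{\{v\}}]$. Discard the candidates with $\mathbb E[Y_{\{v\}}]<\varepsilon/(8k)$. This lowers the optimal probability by at most $\varepsilon/2$, so if none remain, any feasible set will do. On the remaining candidates, and at $o$, the diagonal of $F^{(1)}$ is at most $8k/\varepsilon$.

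**From moments to the deadline.** Let $\varphi$ equal $0$ on $[0,\zeta^{t+1}-\varepsilon/12]$, equal $1$ on $[\zeta^{t+1},1]$, and be linear in between. Since $\zeta^{\varepsilon t}\le e^{-\varepsilon/2}\le1-\varepsilon/3$,
$$\Pr[T_C\le t]\le\mathbb E[\varphi(Y_C)]\le\Pr[T_C\le(1+\varepsilon)t].$$
Let $\tilde\varphi$ be the Bernstein polynomial of $\varphi$ of degree $d=\lceil48^2\varepsilon^{-4}\rceil$. It is within $6/(\varepsilon\sqrt d)\le\varepsilon/8$ of $\varphi$ on $[0,1]$, and the absolute values of its coefficients sum to at most $3^d$.

Divide the inverses by $8k/\varepsilon$. Apply the extended Theorem 2 to the remaining candidates, for every size up to $k$, with $N=\{o\}$ and $\xi=\varepsilon^2/(64kd\,3^d)$. Let $O$ maximize $\Pr[T_O\le t]$ over feasible sets of remaining candidates. By (7), some listed set $C$ has $\mathbb E[\tilde\varphi(Y_C)]\ge\mathbb E[\tilde\varphi(Y_O)]-\varepsilon/4$.

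Return the listed set that maximizes $\mathbb E[\tilde\varphi(Y_C)]$, which is computed from the $d$ moments. It satisfies
$$\Pr[T_C\le(1+\varepsilon)t]\ge\Pr[T_O\le t]-\varepsilon/2.$$
Together with the loss from discarding candidates, this proves the claim. $\blacksquare$
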